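\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amssymb,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\def\na{\overline{a}}
\def\eps{\varepsilon}
\def\M{\mathcal{M}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[]{On the Limits of Verifiable Monotonicity with Several Mismeasured Binary Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let the effect of a binary treatment on a bounded outcome be confounded by $k$ independent, unobserved binary variables, each with its own nondifferential proxy that errs with probability at most $\eps$. For $k=1$, a monotonicity condition on the observed distribution is known to place the proxy-adjusted risk difference between the crude and the true ones. We determine what remains of this result for $k\ge2$, when prevalences and treatment probabilities are bounded away from 0 and 1. If the mean outcomes and the treatment probability are nondecreasing in the proxies, then the largest possible distance from the adjusted risk difference to that interval is of order $\min\{1,\sinh^2(k\eps)/\sqrt k\}$. Thus, the exact result fails for every $k\ge 2$ and $\eps>0$, and its approximate version has a sharp threshold at $k\eps=\frac14\ln k+O(1)$. Below the threshold, the bias of the adjusted measure vanishes as $k$ grows. Above it, adjusting can increase the bias by a constant.
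\end{abstract}

\begin{figure}[t]
\begin{tabular}{c|c}
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (A) {$A$}; \node at (2,0) (Y) {$Y$};
\node at (0,1.2) (C1) {$C_1$}; \node at (2,1.2) (Ck) {$C_k$};
\node at (0,2.3) (D1) {$D_1$}; \node at (2,2.3) (Dk) {$D_k$};
\node at (1,1.75) {$\cdots$};
\path[->] (A) edge (Y) (C1) edge (A) (C1) edge (Y) (Ck) edge (A) (Ck) edge (Y) (C1) edge (D1) (Ck) edge (Dk);
\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (A) {$A$}; \node at (2,0) (Y) {$Y$};
\node at (0,1.2) (C1) {$C_1$}; \node at (2,1.2) (Ck) {$C_k$};
\node at (0,2.3) (D1) {$D_1$}; \node at (2,2.3) (Dk) {$D_k$};
\node at (1,1.75) {$\cdots$};
\path[->] (A) edge (Y) (C1) edge (A) (C1) edge (Y) (Ck) edge (A) (Ck) edge (Y) (D1) edge (C1) (Dk) edge (Ck);
\end{tikzpicture}
\end{tabular}
\caption{Unobserved binary confounders $C_1,\dots,C_k$ with binary proxies (left) or binary drivers (right).}\label{fig:graphs}
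\end{figure}

\section{Introduction}

Suppose that an observational study of a binary treatment $A$ and an outcome $Y$ is affected by $k$ independent binary confounders $C=(C_1,\dots,C_k)$, and that it records only an error-prone version $D_i$ of each $C_i$. The errors are independent and nondifferential, as in the left graph of Figure \ref{fig:graphs}. The analyst can report the crude risk difference or the one adjusted for $D=(D_1,\dots,D_k)$, and would like the data to tell how these relate to the true one.

For one confounder, \citet{G80} held that the adjusted measure lies between the crude and the true ones, and \citet{OV12} proved it when $E[Y|A,C]$ is monotone in $C$. \citet[Theorem 1 and Corollary 2]{P20} then showed that it is enough to check monotonicity in $D$, which involves only observed variables. \citet{P21} gives conditions that do not require monotonicity, and names the case of several confounders as future work. Other extensions cover ordinal, categorical and continuous confounders \citep{OV13,PBSG21,ZL24}. Both \citet{OV13} and \citet{ZL24} also discuss several confounders, but under monotonicity in the unobserved variables. To our knowledge, it has not been determined whether monotonicity in $D$ can replace that assumption when $k\ge2$.

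In this paper, we answer this question up to constant factors. We assume that $Y$ is bounded, that prevalences and treatment probabilities are bounded away from 0 and 1, and that $p(C_i\ne D_i)\le\eps$ for all $i$. Among such models with $E[Y|A,D]$ and $E[A|D]$ nondecreasing in $D$, the largest distance from the adjusted measure to the interval between the crude and the true ones is of order
\[
\min\Big\{1,\frac{\sinh^2(k\eps)}{\sqrt k}\Big\}
\]
for all $k\ge2$ and $0<\eps<1/2$ (Theorem \ref{the:main}). So the exact result of \citet{P20} stops at one confounder. An approximate version survives until $k\eps$, which bounds the expected number of misclassified confounders per individual, reaches $\frac14\ln k+O(1)$. Beyond that point, adjusting can increase the bias by a constant. For comparison, failures of constant size occur already at $k\eps=1$ if no monotonicity is required, and no failure occurs at any $\eps$ if monotonicity holds in both $C$ and $D$.

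Our proofs use three known tools. These are the inversion of the misclassification matrix \citep[see][]{KP14}, the inequality of \citet{H60}, and the fact that bounded monotone functions of $k$ independent bits with non-extreme probabilities have total influence $O(\sqrt k)$ \citep[see][]{O14}.

Section \ref{sec:proxy} contains the bounds and the matching counterexamples for proxies. Section \ref{sec:driver} carries them over to drivers, and Section \ref{sec:discussion} discusses their scope.

\section{On Proxies of Several Confounders}\label{sec:proxy}

Let $C$ and $D$ take values in $\{0,1\}^k$, let $A$ take the values $a=1$ and $\na=0$, and let $Y\in[0,1]$. The left graph of Figure \ref{fig:graphs} gives
\[
p(A,C,D,Y)=p(A|C)\,p(Y|A,C)\prod_{i=1}^k p(C_i)\,p(D_i|C_i).
\]
Fix $\gamma\in(0,1/5]$. For $0<\eps<1/2$, let $\M(k,\eps)$ be the set of such models in which, for all $i$ and $x$,
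\[
p(C_i=1),\ p(D_i=1),\ p(a|C=x)\in[\gamma,1-\gamma]
\quad\text{and}\quad p(C_i\ne D_i)\le\eps .
\]
We write $\lambda=k\eps$. The letter $K$ denotes positive constants that depend at most on $\gamma$ and may change from line to line.

Define four functions on $\{0,1\}^k$ by
\begin{align*}
q(x)&=p(a|C=x), & \mu(x)&=E[Y|a,C=x],\\
\pi(x)&=p(a|D=x), & m(x)&=E[Y|a,D=x].
\end{align*}
The counterfactual mean under treatment is $E[Y_a]=E[\mu(C)]$, and its adjusted approximation is $S_a=E[m(D)]$. With the analogous quantities for $\na$, the three risk differences are
\begin{gather*}
RD_{true}=E[Y_a]-E[Y_{\na}],\qquad RD_{obs}=S_a-S_{\na},\\
RD_{crude}=E[Y|a]-E[Y|\na].
\end{gather*}
As the errors are nondifferential, $\pi(D)=E[q(C)|D]$ and $m(D)\pi(D)=E[\mu(C)q(C)|D]$. It follows that
\begin{align}
E[Y|a]-S_a&=\Cov(m(D),\pi(D))/p(a),\label{eq:crude}\\
S_a-E[Y_a]&=E\Big[\frac{(\mu(C)-m(D))(q(C)-\pi(D))}{\pi(D)}\Big]
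=E\Big[\frac{\Cov(\mu(C),q(C)|D)}{\pi(D)}\Big].\label{eq:bias}
\end{align}
The same identities hold for $\na$, with $1-q$ and $1-\pi$ in place of $q$ and $\pi$.

The empirically verifiable condition that we study is
\begin{equation}\tag{M}\label{eq:M}
E[Y|a,D],\ E[Y|\na,D]\text{ and }E[A|D]\text{ are nondecreasing in every }D_i .
\end{equation}
Up to relabeling the values of the variables and replacing $Y$ with $1-Y$, the case $k=1$ is the condition of \citet{P20}.

Harris' inequality states that two nondecreasing functions of independent variables have nonnegative covariance. By Equation \ref{eq:crude}, \eqref{eq:M} therefore implies that $RD_{obs}\le RD_{crude}$. The distance from $RD_{obs}$ to the interval between $RD_{true}$ and $RD_{crude}$ is then
\[
\max\{0,\ \min\{RD_{true},RD_{crude}\}-RD_{obs}\}.
\]
We call this distance the violation. Let $V(k,\eps)$ be its supremum over the models in $\M(k,\eps)$ that satisfy \eqref{eq:M}. Corollary 2 of \citet{P20} says that $V(1,\eps)=0$. If $E[Y|A,C]$ and $E[A|C]$ are also nondecreasing in $C$, then the violation is zero for any $k$. Indeed, the $C_i$ are independent given $D$, so Equation \ref{eq:bias} and Harris' inequality give $RD_{obs}\ge RD_{true}$. This is the argument of \citet{V08}.

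We call a function coordinatewise monotone if, for each $i$, it is nondecreasing in $x_i$ or nonincreasing in $x_i$. Let $x^i$ be $x$ with its $i$th coordinate flipped, and let $\partial_ih(x)=|h(x)-h(x^i)|$, which does not depend on $x_i$. Let $N$ be the number of indices with $C_i\ne D_i$.

We will move from $C$ to $D$ gradually. Take $\xi_1,\dots,\xi_k$ uniform on $(0,1)$, independent of each other and of everything else. Set $X_i(t)=D_i$ if $\xi_i\le t$, and $X_i(t)=C_i$ otherwise. Then $X(0)=C$ and $X(1)=D$. For each $t$, the coordinates of $X(t)$ are independent with prevalences in $[\gamma,1-\gamma]$.

\begin{lemma}\label{lem:influence}
Let $h:\{0,1\}^k\to[0,1]$ be coordinatewise monotone.
\begin{itemize}
\item[(i)] If $X$ has independent coordinates with $p(X_i=1)\in[\gamma/2,1-\gamma/2]$, then $\sum_iE[\partial_ih(X)]\le\sqrt{k/\gamma}$.
\item[(ii)] In every model in $\M(k,\eps)$,
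\[
E|h(C)-h(D)|\le \frac{K\lambda}{\sqrt k}
\quad\text{and}\quad
E\big[|h(C)-h(D)|\,1_{N\ge2}\big]\le\frac{K\lambda^2}{\sqrt k}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\sigma_i^2=\Var(X_i)\ge\gamma/4$. Monotonicity gives $|\Cov(h(X),X_i)|=\sigma_i^2E[\partial_ih(X)]$. The standardized coordinates are orthonormal, so Bessel's inequality gives $\sum_i\sigma_i^2E[\partial_ih(X)]^2\le\Var(h(X))\le1/4$. Now (i) follows from the Cauchy--Schwarz inequality.

For (ii), following the path $X(t)$ shows that
\[
|h(C)-h(D)|\le\sum_j1_{C_j\ne D_j}\,\partial_jh(X(\xi_j)).
\]
The $j$th term has expectation at most $\eps\int_0^1E[\partial_jh(X(t))]\,dt$, and (i) gives the first bound. If $N\ge2$, then every nonzero term comes with some $i\ne j$ such that $C_i\ne D_i$. Since $p(C_i\ne D_i|X(t))\le\eps/\gamma$, restricting to $N\ge2$ multiplies the bound for each term by at most $k\eps/\gamma$. This gives the second bound.
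\end{proof}

The next theorem is an approximate version of Theorem 1 of \citet{P20} for several confounders. It says that if the outcome regression on $D$ is monotone, then the outcome regression on $C$ is close to that monotone function. No monotonicity of the treatment is needed.

\begin{theorem}\label{the:converse}
Consider a model in $\M(k,\eps)$. If $m$ is coordinatewise monotone, then
\[
E|\mu(C)-m(C)|\le K\,\frac{e^{2\lambda}-1}{\sqrt k}.
\]
The same holds for the untreated.
\end{theorem}

\begin{proof}
The claim is trivial unless $(e^{2\lambda}-1)/\sqrt k\le\gamma/2$, so we assume this. Since $e^{2\lambda}-1\ge2\lambda$, we then have $\eps\le\gamma/4$ and $k\eps^2\le1$.

Let $b_i(x)=p(D_i\ne x_i|C_i=x_i)$, and let $s_i$ be the sum of the two values of $b_i$. Then $s_i\le\eps/\gamma\le1/4$. On vectors indexed by $\{0,1\}^k$, define the commuting operators
\[
(B_iv)(x)=b_i(x^i)v(x^i)-b_i(x)v(x),\qquad M_t=\prod_i(I+tB_i).
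\]
Thus, $M_t$ is the transition matrix from $C$ to $X(t)$. Let $Q(x)=p(C=x,a)$ and $v_t=M_tQ$, so that $0\le v_t(x)\le p(X(t)=x)$. With products of vectors taken entrywise, set
\[
h_t=M_t^{-1}(m\,v_t).
\]
Then $h_0=mQ$. Moreover, $h_1=\mu Q$, because nondifferentiality gives $M_1(\mu Q)=m\,M_1Q$. As $Q(x)\ge\gamma\,p(C=x)$, it suffices to bound $\|h_1-h_0\|_1$.

Since $B_i^2=-s_iB_i$, we have $\frac{d}{dt}M_t=\sum_i(1-ts_i)^{-1}B_iM_t$. Therefore,
\[
\frac{d}{dt}h_t=\sum_i\frac{M_t^{-1}\big(m\,B_iv_t-B_i(m\,v_t)\big)}{1-ts_i},
\]
where
\[
\big(m\,B_iv_t-B_i(m\,v_t)\big)(x)=b_i(x^i)\,v_t(x^i)\,\big(m(x)-m(x^i)\big).
\]
Inverting each $2\times2$ factor shows that the absolute values in column $x$ of $M_t^{-1}$ sum to
\[
W_t(x)=\prod_i\Big(1+\frac{2t\,b_i(x)}{1-ts_i}\Big).
\]
Every factor of $W_t$ lies in $[1,2]$, so $W_t(x^i)\le2W_t(x)$. Together with $b_i\le\eps/\gamma$, this gives
\[
\Big\|\frac{d}{dt}h_t\Big\|_1\le K\eps\sum_iE\big[W_t(X(t))\,\partial_im(X(t))\big].
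\]
Reweighting the distribution of $X(t)$ by $W_t$ and normalizing gives a product distribution with prevalences in $[\gamma/2,1-\gamma/2]$. By Lemma \ref{lem:influence}(i), the right-hand side is thus at most $K\eps\sqrt k\,E[W_t(X(t))]$.

Finally, $E[b_i(C)]=p(C_i\ne D_i)\le\eps$ and, thus, $E[b_i(X(t))]\le\eps+\eps^2/\gamma$. Also, $(1-ts_i)^{-1}\le1+2\eps/\gamma$. By independence and $k\eps^2\le1$,
\[
E[W_t(X(t))]\le(1+2t\eps+K\eps^2)^k\le Ke^{2t\lambda}.
\]
Hence $\|h_1-h_0\|_1\le K\eps\sqrt k\int_0^1e^{2t\lambda}dt\le K(e^{2\lambda}-1)/\sqrt k$.
\end{proof}

\begin{corollary}\label{cor:bias}
Consider a model in $\M(k,\eps)$. If $E[Y|a,D]$ and $E[Y|\na,D]$ are coordinatewise monotone, then $|RD_{obs}-RD_{true}|\le K(e^{2\lambda}-1)/\sqrt k$.
\end{corollary}

\begin{proof}
We have $|S_a-E[Y_a]|\le E|m(D)-m(C)|+E|m(C)-\mu(C)|$, and likewise for $\na$. Apply Lemma \ref{lem:influence}(ii) and Theorem \ref{the:converse}.
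\end{proof}

For small $\lambda$, this bound is linear in $\lambda$. Under \eqref{eq:M}, the linear part of the bias has the harmless sign.

\begin{theorem}\label{the:upper}
Consider a model in $\M(k,\eps)$. If \eqref{eq:M} holds, then $RD_{true}-RD_{obs}\le K\sinh^2(\lambda)/\sqrt k$.
\end{theorem}

\begin{proof}
For $\lambda\ge1$, this follows from Corollary \ref{cor:bias}. Let $\lambda<1$. We split the two factors in the numerator of Equation \ref{eq:bias} as $\delta_1+\delta_2$ and $\eta_1+\eta_2$, where
\begin{align*}
\delta_1&=\mu(C)-m(C), & \delta_2&=m(C)-m(D),\\
\eta_1&=q(C)-\pi(C), & \eta_2&=\pi(C)-\pi(D).
\end{align*}
Theorem \ref{the:converse} and Lemma \ref{lem:influence}(ii) give $E|\delta_1|+E|\delta_2|\le K\lambda/\sqrt k$. For every $x$, we have $|q(x)-\pi(x)|\le p(C\ne x|D=x)\le\lambda/\gamma$, so $|\eta_1|\le\lambda/\gamma$. Also, $E[|\eta_2|\,|\,C]\le p(D\ne C|C)\le\lambda/\gamma$, and $\delta_1$ is a function of $C$. Therefore,
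\[
E|\delta_1\eta_1|+E|\delta_1\eta_2|+E|\delta_2\eta_1|\le K\lambda^2/\sqrt k .
\]
If $N\le1$, then $\delta_2\eta_2\ge0$ by \eqref{eq:M}. Moreover, $E[|\delta_2\eta_2|1_{N\ge2}]\le K\lambda^2/\sqrt k$ by Lemma \ref{lem:influence}(ii). As $\pi\ge\gamma$, we conclude that $S_a-E[Y_a]\ge-K\lambda^2/\sqrt k$. For the untreated, $1-\pi$ is nonincreasing, and the same argument gives $S_{\na}-E[Y_{\na}]\le K\lambda^2/\sqrt k$. It remains to note that $\lambda\le\sinh\lambda$.
\end{proof}

\subsection{Counterexamples}\label{sec:counter}

This section gives two constructions that match Theorem \ref{the:upper}. In both, $Y$ is binary, $E[Y|\na,C]=1/2$, $p(C_i=1)=1/2$, and each proxy is wrong with probability $\eps$ whatever the value of its confounder. The constants $c$ and $K$ and those implied by $O(\cdot)$ are absolute here.

Both $C$ and $D$ are then uniform, and we write $E[h]$ for the average of $h$ over $\{0,1\}^k$. We have $E[h(C)|D=x]=(Th)(x)$, where $T$ is the matrix with entries $\eps^d(1-\eps)^{k-d}$ and $d$ is the Hamming distance between the row and the column indices. Hence,
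\begin{equation}\label{eq:T}
\pi=Tq,\qquad m\pi=T(\mu q).
\end{equation}
The three risk differences $RD_{true}$, $RD_{obs}$ and $RD_{crude}$ equal $E[\mu]$, $E[m]$ and $E[m\pi]/E[\pi]$, each minus $1/2$. The entries of $T^{-1}$ are $(-\tau)^d(1+\tau)^{k-d}$, where $\tau=\eps/(1-2\eps)$. We call $|x|=\sum_ix_i$ the level of $x$.

In the first construction, the outcome and the treatment jump at adjacent levels. No single error changes both $m$ and $\pi$, which removes the linear part of the bias.

\begin{theorem}\label{the:small}
There are absolute constants $\lambda_0,c>0$ with the following property. If $k\ge2$ and $\lambda\le\lambda_0$, then some model in $\M(k,\eps)$ satisfies \eqref{eq:M} and
\[
RD_{true}-RD_{obs}\ge c\lambda^2/\sqrt k,\qquad RD_{crude}-RD_{obs}\ge1/128 .
\]
\end{theorem}

\begin{proof}
Let $\ell=\lfloor k/2\rfloor$, and let $F$ and $G$ be the indicators of $|x|<\ell$ and $|x|>\ell$. Take the nondecreasing functions
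\[
\pi=\tfrac14+\tfrac12G,\qquad m=\tfrac34-\tfrac12F .
\]
Let $f=T^{-1}F$ and $g=T^{-1}G$. As $m\pi=\frac34\pi-\frac18F$, Equation \ref{eq:T} holds with
\[
q=\frac{1+2g}{4},\qquad \mu=\frac34-\frac{f}{2(1+2g)} .
\]
Let $\nu=k\tau$. For small $\lambda_0$, we have $\lambda\le\nu\le2\lambda\le1/2$. In any row of $T^{-1}$, the entries with $d\ge j$ then have total absolute value at most $e^{\nu}\sum_{d\ge j}\nu^d/d!\le3\nu^j$. The rows sum to one, so $f=F+O(\nu)$ and $g=G+O(\nu)$ uniformly. Thus, $q\in(1/5,4/5)$ and $\mu\in(0,1)$ for small $\lambda_0$, and we have a model in $\M(k,\eps)$.

Since $E[f]=E[F]$,
\[
RD_{true}-RD_{obs}=E[\mu]-E[m]=E\Big[\frac{fg}{1+2g}\Big].
\]
We bound the integrand at each level $\ell+j$.
\begin{itemize}
\item For $j=0$, we have $f=-\ell\tau+O(\nu^2)$ and $g=-(k-\ell)\tau+O(\nu^2)$. As $\ell(k-\ell)\ge2k^2/9$, the integrand is at least $2\nu^2/9-K\nu^3$.
\item For $j=1$, the set where $F=1$ is at distance two, and the entries of $T^{-1}$ with $d=2$ are positive. So $f\ge-3\nu^3$, while $g/(1+2g)$ is positive and bounded. The integrand is at least $-K\nu^3$. The case $j=-1$ is the same with $f$ and $g$ exchanged.
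\item For $|j|\ge2$, one of $f$ and $g$ is $O(\nu^{|j|+1})$ and, thus, so is the integrand.
\end{itemize}
No level is more probable than level $\ell$, whose probability is at least $c/\sqrt k$. Summing over the levels gives the first inequality for small $\lambda_0$. For the second, Equation \ref{eq:crude} gives $RD_{crude}-RD_{obs}=E[F]E[G]/(4E[\pi])$, where $E[F]\ge1/8$ and $E[G]\ge1/4$.
\end{proof}

The second construction adds a parity term to a monotone ramp. Misclassification shrinks the parity by the factor $(1-2\eps)^k$. A ramp that spans about $(1-2\eps)^{-k}$ levels is steep enough to mask what is left of it. The threshold is reached when the ramp covers the $\sqrt k$ levels that contain most of the population.

\begin{theorem}\label{the:large}
There are absolute constants $\kappa,w_0,c>0$ with the following property. If $w=\kappa(1-2\eps)^{-k}$ lies in $[w_0,\sqrt k]$, then some model in $\M(k,\eps)$ satisfies \eqref{eq:M} and
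\[
RD_{true}-RD_{obs}\ge cw/\sqrt k,\qquad RD_{crude}-RD_{obs}\ge c .
\]
In this model, $E|\mu(C)-h(C)|\ge cw/\sqrt k$ for every coordinatewise monotone $h$. If $w=\sqrt k$, then also $RD_{crude}\le RD_{true}$.
\end{theorem}

\begin{proof}
We choose $\kappa\le1$ below, and then take $w_0$ large in terms of $\kappa$. Since $k\ge w_0^2$ and $\lambda\le\frac12\ln(w/\kappa)$, we may assume that $k$ is large, that $\eps\le1/4$, and that $(1+\lambda)/w$ is as small as we wish. In particular, $\lambda\le w/4$.

{\bf The model}. Let $z(x)=|x|-k/2$ and $\chi(x)=(-1)^{|x|}$. Let $\psi$ be the indicator of $|z|\le w$, and let $\varphi=T\psi\in[0,1]$. Define the ramp
\[
r=\frac12+\frac\kappa4\max\Big\{-1,\min\Big\{1,\frac{z}{3w}\Big\}\Big\}\in\Big[\frac14,\frac34\Big].
\]
With $\beta=1/1000$ and a sign $\sigma=\pm1$ to be chosen, set
\[
q=r+\sigma\beta\chi\varphi,\qquad \mu=\frac{r-1/8}{q}.
\]
Then $q\in(1/5,4/5)$ and $\mu\in(0,1)$, so the model is in $\M(k,\eps)$.

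The operator $T$ multiplies the parity function of a set of $j$ coordinates by $(1-2\eps)^j$, and multiplication by $\chi$ replaces that set with its complement. Expanding $\psi$ in parity functions, we obtain $T(\chi\,T\psi)=(1-2\eps)^k\chi\psi$. Therefore, Equation \ref{eq:T} gives
\[
\pi=H+\theta,\qquad m=\frac{H-1/8}{H+\theta},\qquad\text{where }H=Tr\text{ and }\theta=\frac{\sigma\beta\kappa}{w}\chi\psi .
\]

{\bf Fact 1}. Condition \eqref{eq:M} holds. Let $x_i=0$ and $y=x^i$. Then $H(y)-H(x)$ is $1-2\eps$ times the mean increment of $r$ in coordinate $i$, after each other coordinate has been flipped with probability $\eps$. In particular, it is nonnegative. Suppose that $\psi(x)=1$ or $\psi(y)=1$. By Markov's inequality, at most $w$ coordinates are flipped with probability at least $1/2$, and then the increment of $r$ is $\kappa/(12w)$. So $H(y)-H(x)\ge\kappa/(48w)$. Whether or not $\psi$ vanishes at both points, it follows that
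\[
\tfrac18\big(H(y)-H(x)\big)\ge|\theta(x)|+|\theta(y)| .
\]
This gives $\pi(y)\ge\pi(x)$. It also gives $m(y)\ge m(x)$, because $\pi(x)\pi(y)(m(y)-m(x))$ equals
\[
\tfrac18\big(H(y)-H(x)\big)+\theta(x)\big(H(y)-\tfrac18\big)-\theta(y)\big(H(x)-\tfrac18\big).
\]

{\bf Fact 2}. Let $J=E[1-1/(8r)]$. Then
\[
|E[m]-J|\le\frac{K(1+\lambda)}{\sqrt k}\quad\text{and}\quad\Big|\frac{E[m\pi]}{E[\pi]}-\frac34\Big|\le\frac K{\sqrt k}.
\]
Indeed, each level has probability at most $K/\sqrt k$, so $E|\theta|\le K/\sqrt k$. Lemma \ref{lem:influence}(ii) with $\gamma=1/5$ gives $E|H-r|\le E|r(C)-r(D)|\le K\lambda/\sqrt k$. The first bound follows because all the denominators exceed $1/5$. For the second, $E[r]=1/2$ by symmetry, so $E[m\pi]=3/8$ and $E[\pi]=1/2+E[\theta]$.

{\bf Fact 3}. For one of the two signs, $E[\mu]\ge J+c_1w/\sqrt k$, where $c_1>0$ does not depend on $\kappa$. Indeed, the average of $\mu$ over the two signs is
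\[
\frac{(r-1/8)\,r}{r^2-\beta^2\varphi^2}\ge\Big(1-\frac1{8r}\Big)\Big(1+\frac{\beta^2\varphi^2}{r^2}\Big)\ge1-\frac1{8r}+\frac{\beta^2\varphi^2}{2}.
\]
By Markov's inequality and $\lambda\le w/4$, we have $\varphi\ge1/2$ wherever $|z|\le w/2$. This region contains at least $w/2$ levels. Since $w\le\sqrt k$, each of them has probability at least $c/\sqrt k$ by Stirling's formula. So $E[\varphi^2]\ge cw/\sqrt k$, as required. We fix this sign.

{\bf Fact 4}. We have $c_2\kappa^2\le3/4-J\le\kappa^2/8$ for an absolute constant $c_2>0$. Indeed, $E[r]=1/2$ implies that $3/4-J=E[(r-1/2)^2/(2r)]$. Moreover, $|r-1/2|\le\kappa/4$, with equality when $|z|\ge3\sqrt k$. By the central limit theorem, the probability of this event is bounded below for large $k$.

We now choose $\kappa^2=\min\{1,c_1\}$. We take $w_0$ so large that the two errors in Fact 2 sum to at most $\min\{c_1/4,\,c_2\kappa^2/2\}\,w/\sqrt k$. The four facts then give
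\[
RD_{true}-RD_{obs}\ge\frac{3c_1}{4}\frac{w}{\sqrt k},\qquad
\frac{c_2\kappa^2}{2}\le RD_{crude}-RD_{obs}\le\frac{3c_1}{8}.
\]
This proves the claims about the risk differences.

Finally, consider the pairs $\{x,x^1\}$ with both points in the region $|z|\le w/2$. At one point of the pair, $\mu$ exceeds $1-1/(8r)$ by at least an absolute constant. At the other, it falls short of $1-1/(8r)$ by at least such a constant. The values of $r$ at the two points differ by at most $1/w$. So, for large $w_0$, the increment of $\mu$ in the first coordinate has magnitude at least $c$, and its sign alternates from one level to the next. The pairs of either sign cover probability at least $cw/\sqrt k$. If $h$ is monotone in $x_1$, then $|\mu-h|$ sums to at least $c$ over each pair of one of the two signs. This proves the remaining claim.
\end{proof}

The ties that \eqref{eq:M} allows play no role in these constructions. The latent functions lie strictly inside their permitted ranges, and they depend continuously on the observed ones. We may thus add a small multiple of $|x|$ to the three functions in \eqref{eq:M} and make them strictly increasing, at the price of smaller constants.

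\subsection{The Threshold}

We now combine the bounds with the counterexamples.

\begin{theorem}\label{the:main}
There is an absolute constant $c>0$ such that, for all $k\ge2$ and $0<\eps<1/2$,
\[
c\,\min\Big\{1,\frac{\sinh^2(k\eps)}{\sqrt k}\Big\}\le V(k,\eps)\le K\min\Big\{1,\frac{\sinh^2(k\eps)}{\sqrt k}\Big\}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{the:upper} and $V\le2$. For the lower bound, note that $\M(k,\eps')\subseteq\M(k,\eps)$ for $\eps'\le\eps$. Let $w=\min\{\kappa(1-2\eps)^{-k},\sqrt k\}$.

If $w\ge w_0$, then we apply Theorem \ref{the:large} with the $\eps'\le\eps$ that satisfies $\kappa(1-2\eps')^{-k}=w$. This gives $V\ge cw/\sqrt k$, which suffices because $(1-2\eps)^{-k}\ge e^{2\lambda}\ge\sinh^2\lambda$.

If $w<w_0$, then $e^{2\lambda}<w_0/\kappa$ or $k<w_0^2$. In both cases $\lambda$ is bounded by an absolute constant, so $\sinh\lambda$ is at most an absolute constant times $\min\{\lambda,\lambda_0\}$. We then apply Theorem \ref{the:small} with $\eps'=\min\{\eps,\lambda_0/k\}$.
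\end{proof}

\begin{corollary}\label{cor:threshold}
Consider the models in $\M(k,\eps)$ that satisfy \eqref{eq:M}.
\begin{itemize}
\item[(i)] If $k\eps-\frac14\ln k\to-\infty$, then $RD_{obs}-RD_{true}\to0$ uniformly over these models.
\item[(ii)] There are absolute constants $k_0,K_0,c>0$ such that, if $k\ge k_0$ and $k\eps\ge\frac14\ln k+K_0$, then one of these models has
\[
RD_{obs}+c\le RD_{crude}\le RD_{true}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from Corollary \ref{cor:bias}. For (ii), take $k_0=w_0^2$ and $K_0\ge\frac12\ln(1/\kappa)$. Then $\kappa(1-2\eps)^{-k}\ge\sqrt k$. Decrease $\eps$ until equality holds, and apply Theorem \ref{the:large}.
\end{proof}

In the model of part (ii), the rule for one confounder would declare $RD_{obs}$ to be both an upper bound on $RD_{true}$ and an improvement over $RD_{crude}$. It is neither.

No analysis of $p(A,D,Y)$ alone can expose these failures. Each counterexample has the same observed distribution as the model in which $C=D$ and $(A,Y)$ is drawn from $p(A,Y|D)$. That model belongs to $\M(k,\eps)$, is monotone in $C$, and has $RD_{true}=RD_{obs}$. So, for $k\ge2$ and $\lambda\ge1$, every function of the observed distribution misses $RD_{true}$ by at least $c\min\{1,e^{2\lambda}/\sqrt k\}$ in some model that satisfies \eqref{eq:M}. By Corollary \ref{cor:bias}, $RD_{obs}$ attains this order.

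We end this section with two examples in the setting of Section \ref{sec:counter}. The first shows that the factor $\ln k$ in the threshold is due to \eqref{eq:M}. The second shows that the bound on the treatment probabilities cannot be dropped.

\begin{example}
Let $k\ge4$ and $\eps=1/k$. With $\zeta(x)=2x_1-1$ and $\chi(x)=(-1)^{|x|}$, take $q=1/2+(\zeta+\chi)/8$ and $\mu=1/2+(\zeta-\chi)/8$. Then $\Cov(\mu(C),q(C))=0$ and, thus, $RD_{crude}=RD_{true}$. On the other hand,
\[
\Cov(\mu(C),q(C)|D)=\frac{(1-2\eps)^{2k}-(1-2\eps)^2}{64}\le\frac{e^{-4}-1/4}{64}.
\]
By Equation \ref{eq:bias}, $RD_{obs}<RD_{true}-1/300$. So, without \eqref{eq:M}, a violation of constant size occurs at $k\eps=1$.
\end{example}

\begin{example}
Let $k=2$, and let $F$ and $G$ be the indicators of $x=00$ and $x=11$. Take $\pi=\tau/2+\tau^2+G/2$ and $m=1/2-F/4$, so that \eqref{eq:M} holds. Solving Equation \ref{eq:T} gives
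\[
q(00)=\frac{\tau+3\tau^2}{2},\qquad q(01)=q(10)=\frac{\tau^2}{2},\qquad q(11)=\frac{1+3\tau+3\tau^2}{2}.
\]
As $\eps\to0$, the values of $\mu$ at $00$, $01$, $10$ and $11$ tend to $1/4$, $3/4$, $3/4$ and $1/2$. The model is thus valid for small $\eps$, and
\[
RD_{obs}=-1/16,\qquad RD_{crude}\to0,\qquad RD_{true}\to1/16 .
\]
Although the two proxies become perfect in the limit, adjusting for them doubles the bias and gives the effect the wrong sign.
\end{example}

\section{On Drivers of Several Confounders}\label{sec:driver}

In the right graph of Figure \ref{fig:graphs}, each $D_i$ is a cause of $C_i$. We define $\M(k,\eps)$ and $V(k,\eps)$ for this graph by the same requirements as before.

\begin{corollary}
All the results of Section \ref{sec:proxy} hold for the right graph of Figure \ref{fig:graphs}.
\end{corollary}

\begin{proof}
We argue as in \citet[Corollary 8]{P20}. The two graphs represent the same joint distributions, because $p(D_i)p(C_i|D_i)=p(C_i)p(D_i|C_i)$ for each $i$. In both graphs, $RD_{true}$ is obtained by adjusting for $C$. Hence, the three risk differences, condition \eqref{eq:M} and membership in $\M(k,\eps)$ depend only on the joint distribution.
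\end{proof}

\section{Discussion}\label{sec:discussion}

We have determined how far the verifiable monotonicity condition of \citet{P20} extends to several independent binary confounders. Its exact guarantee is lost as soon as there are two of them. With prevalences and treatment probabilities bounded away from 0 and 1, the worst violation is of order $\min\{1,\sinh^2(k\eps)/\sqrt k\}$. Checking monotonicity in the proxies thus raises the tolerable expected number of misclassified confounders from a constant to $\frac14\ln k$, and no further. Beyond that point, it cannot replace substantive knowledge about monotonicity in the confounders.

The coefficient $1/4$ is sharp, but we have not optimized the multiplicative constants in Theorem \ref{the:main}, and those in Theorem \ref{the:large} are very small. Our results concern the worst case, which we reach above the threshold through an interaction of all $k$ confounders. It would be useful to know how the threshold moves when the order of the interactions is limited. Dependent confounders are also left open, since our upper bounds use independence.

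\end{document}
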